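\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\hg}{\widehat g}
\newcommand{\hG}{\widehat G}
\newcommand{\tk}{\widetilde k}
\newcommand{\var}{\operatorname{var}}
\newcommand{\KS}{\mathrm{KS}}

\begin{document}

\title{The Weighted Integrated Square Error of the Maximum Likelihood Estimator of a Mixture Density and the Zeros of the Mellin Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nonparametric maximum likelihood estimator of a scale mixture, or equivalently of a location mixture, with no assumption on the mixing distribution. For a class of kernels with one singular point of order $\beta$, the minimax weighted integrated square risk has order $n^{-2\beta/(2\beta+1)}$. We prove that maximum likelihood attains this order if and only if the Mellin transform of the kernel has no zero on the line $\operatorname{Re}s=1$. A simple zero makes its maximal risk exactly of order $n^{-2\beta/(3\beta+1)}$. Thus maximum likelihood is rate optimal over all $\beta$-monotone densities and over all Laplace mixtures, but loses a power of $n$ for some symmetric log-concave location kernels.
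\end{abstract}

\section{Introduction}

The maximum likelihood estimator of a nonincreasing density, found by Grenander (1956), belongs to a large family. Nonincreasing densities are the scale mixtures of the uniform density, and Kiefer and Wolfowitz (1956) studied the maximization of the likelihood over all mixtures of a given kernel. Rates for such estimators are usually proved in the Hellinger or $L_1$ distance, under restrictions on the mixing distribution. See Birg\'e (1989) for the Grenander estimator, van de Geer (1996) for general mixtures, Gao and Wellner (2009) for multiply monotone densities and Scricciolo (2018) for Laplace mixtures. Restrictions are unavoidable there, since in these distances no estimator is uniformly consistent on the whole model.

Shashiashvili (2018) observed that no boundedness assumption is needed when the square error is integrated with the weight $x$. He bounded this loss of the Grenander estimator by twice the Kolmogorov--Smirnov statistic, and so its risk by $\sqrt{2\pi}\,n^{-1/2}$, for every nonincreasing density on $[0,1]$. With this loss it makes sense to ask whether maximum likelihood is rate optimal on an entire mixture model. We show that the answer depends on the zeros of a transform of the kernel.

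Let $X_1,\dots,X_n$ be i.i.d. with the density
\begin{equation}
 f(x)=\int e^{-\theta}\kappa(xe^{-\theta})\,G(d\theta),\qquad x>0,
\end{equation}
where the density $\kappa$ is known and $G$ is an arbitrary probability measure on $\mathbb R$. The variables $T_i=\log X_i$ follow the location mixture
\begin{equation}
 g(t)=\int k(t-\theta)\,G(d\theta),\qquad k(t)=e^t\kappa(e^t).
\end{equation}
Let $\hG$ be any measurable maximizer of the likelihood over all probability measures, and let $\widehat f$ and $\hg$ be the corresponding densities. Then
\begin{equation}\label{loss}
 \int_0^\infty(\widehat f(x)-f(x))^2x\,dx=\int(\hg(t)-g(t))^2\,dt .
\end{equation}
We write $\mathcal R_n$ for the supremum over $G$ of the expectation of \eqref{loss}, and $\mathcal R_n^*$ for the infimum of this maximal risk over all estimators. The Mellin transform of $\kappa$ at $1+i\xi$ is the Fourier transform of $k$:
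\begin{equation}
 \tk(\xi)=\int e^{i\xi t}k(t)\,dt=\int_0^\infty x^{i\xi}\kappa(x)\,dx .
\end{equation}

We call a density $k$ \emph{regular of order} $\beta\in\{1,2,\dots\}$ if the following hold.
\begin{itemize}
\item[(R1)] It is infinitely differentiable up to the origin on each half-line. Its one-sided derivatives at $0$ agree up to the order $\beta-2$ and differ at the order $\beta-1$.
\item[(R2)] Either it is bounded away from zero on compact sets (the \emph{two-sided} case), or it is positive on one open half-line and zero on the other (the \emph{one-sided} case).
\item[(R3)] For some $a,C>0$ and all large $|t|$ we have $k'(t)\operatorname{sign}t\le-2ak(t)$ and $|k^{(i)}(t)|\le Ck(t)$, $i\le\beta+1$.
\end{itemize}
We take $k(0)$ to be the larger one-sided limit. Then $\hG$ exists, by upper semicontinuity of the likelihood on the vaguely compact set of subprobability measures. Regular kernels include those of the monotone, convex and $\beta$-monotone models, the Laplace density, and the gamma densities of integer shape.

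Our main result, Theorem \ref{main}, says that $\mathcal R_n^*\asymp n^{-2\beta/(2\beta+1)}$ for every regular kernel, and that
\begin{gather}
 \mathcal R_n\asymp\mathcal R_n^*\quad\text{if and only if $\tk$ has no real zero},\\
 \mathcal R_n\asymp n^{-2\beta/(3\beta+1)}\quad\text{if $\tk$ has a simple real zero}.
\end{gather}
In particular, Shashiashvili's order $n^{-1/2}$ is valid for all regular kernels of order one, and it is exact for some of them.

The closest earlier work is that of Han, Mart\'inez Le\'on and Qian (2026). For Gaussian and Poisson mixtures they bound the Hellinger risk of the maximum likelihood estimator on an interval, uniformly in $G$ and optimally up to logarithms, and they suggest that such bounds extend to other mixtures. Our upper bounds share their idea of perturbing $\hG$ locally and controlling the resulting boundary term. For regular kernels we determine exactly when the optimal local bound holds, and we lose no logarithm. The failure we find differs from that of Birg\'e and Massart (1993), which comes from a divergent entropy integral. Here the same local entropy bound holds with or without zeros. Zeros of $\tk$ are also known to matter in estimating $G$ (Hall and Meister (2007)), but our target is the density of the observations, whose minimax rate they do not affect.

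The reason for the failure is the following. If $\tk(\xi_0)=0$, we can add an oscillation $\cos\xi_0\theta$ to $G$ over a long interval and change $g$ only near a few points. The likelihood is not indifferent to this oscillation, because the positivity of $\hG$ limits how much noise can be fitted. The gain accumulates over the long interval, and the estimator pays for it with an error near those few points.

Section \ref{sec2} contains the preliminary lemmas. Section \ref{sec3} contains the main result and its implications.

\section{Statement and proof of the preliminary lemmas}\label{sec2}

Let $k$ be regular of order $\beta$. By reflection, we assume that a one-sided kernel vanishes on $(0,\infty)$. Put
\[
 \gamma=\frac1{2\beta+1},\qquad I_j=[j,j+1),\qquad K\rho(t)=\int k(t-\theta)\,\rho(d\theta).
\]
We call the intervals $I_j$, $j\in\mathbb Z$, \emph{blocks}. We identify a function with the measure having it as density, and set $0/0=0$. The law of $T_1$ is $P$ and the empirical measure is $P_n$. Positive constants $c,C$ depend only on $k$ and may change from line to line.

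Conditions (R1)--(R3) give, for $0\le i\le\beta+1$,
\begin{equation}\label{tails}
 |k^{(i)}(t)|\le Ce^{-2a|t|}\quad(t\ne0),\qquad
 |k^{(i)}(t+s)|\le Ck(t)e^{-2a|s|}\quad(|t|\ge1,\ ts\ge0).
\end{equation}
Also $k(t)\asymp k(s)$ for $|t-s|\le1$, provided $t,s\le-1$ in the one-sided case. The distributional derivative $k^{(\beta)}$ is the sum of an atom $J\ne0$ at the origin and a function $k_1$ with $|dk_1|(I_j)\le Ce^{-2a|j|}$. Hence $\tk$ is analytic for $|\operatorname{Im}\xi|<2a$, and
\begin{equation}\label{ell}
 \tk(\xi)=(-i\xi)^{-\beta}\bigl(J+O(|\xi|^{-1})\bigr),\qquad |\xi|\to\infty,\quad|\operatorname{Im}\xi|\le a.
\end{equation}

Let $\|u\|_{[j]}=\sup_{I_j}|u|+\var_{I_j}u^{(\beta-1)}$, where $\var$ is the total variation and the derivative is distributional. Boundedness in this norm is preserved by products and by composition with smooth functions. We have
\begin{equation}\label{norm}
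 \|K\rho\|_{[j]}\le C\int e^{-2a|\theta-j|}\,|\rho|(d\theta).
\end{equation}
A function $u$ is $\beta$-monotone if $(-1)^iu^{(i)}\ge0$ as a distribution for $0\le i\le\beta$. Products of such functions are again $\beta$-monotone.

We use three known results, in which $N_{[\,]}$ is the bracketing number.
\begin{itemize}
\item[(A)] The unit ball of $\|\cdot\|_{[j]}$ has $\log N_{[\,]}(\varepsilon)\le C\varepsilon^{-1/\beta}$ in $L_2(I_j)$. See Birman and Solomjak (1967) for $\beta\ge2$, and van der Vaart and Wellner (1996, Theorem 2.7.5) for $\beta=1$.
\item[(B)] The square roots of the $\beta$-monotone functions on $(0,\infty)$ that are bounded by $1$ and vanish beyond $2$ have $\log N_{[\,]}(\varepsilon)\le C\varepsilon^{-1/\beta}$ in $L_2(0,2)$ (Gao and Wellner (2009)).
\item[(C)] Let $\omega=(\Lambda/n)^{1-\gamma}$ and $x>0$. Suppose the functions $\psi$ of a class satisfy $|\psi|\le B$ and $P\psi^2\le x^2\omega$, and that $1+\log N_{[\,]}(\varepsilon)\le C\Lambda\varepsilon^{-1/\beta}$ in $L_2(P)$ for $\varepsilon\le x\sqrt\omega$. Then
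\begin{equation}\label{max}
 \Bigl(E\sup_\psi|(P_n-P)\psi|^2\Bigr)^{1/2}\le C\omega\bigl(x^{1-1/(2\beta)}+Bx^{-1/\beta}\bigr)+CB/n .
\end{equation}
This is Lemma 3.4.2 combined with Proposition A.1.6 of van der Vaart and Wellner (1996).
\end{itemize}

\begin{lemma}\label{L1}
\textup{(a)} We have $k=k_0*\pi$, where $\pi$ is a probability measure and $k_0$ is a regular kernel of order $\beta$ whose Fourier transform has no real zero.

\textup{(b)} If $u=KH$ for a finite measure $H\ge0$, then $u(s)\le Cu(t)$ for $t\le s\le t+2$, and $\var_{I_j}(1/u)\le C\sup_{I_j}(1/u)$.

\textup{(c)} The functions $\sqrt{KH}$ with $H\ge0$ and $\sup_{I_j}KH\le M$ have $\log N_{[\,]}(\varepsilon)\le C(\sqrt M/\varepsilon)^{1/\beta}$ in $L_2(I_j)$.
\end{lemma}

\begin{proof}
In the one-sided case $k(t)=(-t)^{\beta-1}v(t)$ for $t\le0$, with $v$ smooth and positive and $|v^{(i)}|\le Cv$, $i\le\beta$. For large $A$ the function $e^{-At}v(t)$ is $\beta$-monotone on $(-\infty,0)$. Hence $e^{-At}k(t)$ and $e^{-At}u(t)$ are $\beta$-monotone on $\mathbb R$. This gives (b), and shows that $\pi=(1-\partial/A)^\beta k$ is a probability measure, where $\partial$ denotes differentiation. Part (c) follows from (B) applied to $e^{-A(t-j)}(j+2-t)_+^\beta u(t)/(CM)$ on $(j,\infty)$.

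In the two-sided case $u$ is comparable to a constant on each interval of length $2$, and $\|u\|_{[j]}\le C\inf_{I_j}u$, since both statements hold for each translate of $k$. This gives (b) and $\|\sqrt u\|_{[j]}\le C\sqrt M$, so (c) follows from (A). Take $\pi=(1-\partial/A)^{\beta-1}(1\pm\partial/A)k$, with the sign that makes its atom at $0$ positive. Away from $0$ it has the density $k\,(1+O(1/A))$, so it is a probability measure for large $A$.

In both cases $k=k_0*\pi$, where $k_0$ is the density of a sum, with signs, of $\beta$ independent exponential variables of rate $A$. This kernel has the required properties.
\end{proof}

Introduce the measure $\nu$ and the function $D$ by
\[
 d\nu=\frac{dP_n}{\hg},\qquad D(\theta)=1-\int k(t-\theta)\,\nu(dt).
\]
For every finite signed measure $\rho$,
\begin{equation}\label{dual}
 \int D\,d\rho=-\int K\rho\,(d\nu-dt).
\end{equation}
The first assertion below is the usual optimality condition (Lindsay (1983)).

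\begin{lemma}\label{L2}
We have $D\ge0$ everywhere and $D=0$ $\hG$-almost everywhere. Moreover, for a constant $R$ and all $j$,
\begin{equation}\label{apriori}
 \nu(I_j)\le C,\qquad \hG(I_j)\le2P_n([j-R,j+R]),\qquad \inf_{I_j}\hg\ge cP_n(I_{j+1}).
\end{equation}
\end{lemma}

\begin{proof}
The derivative of the log-likelihood from $\hG$ towards the unit mass at $\theta$ is $-nD(\theta)$, so $D\ge0$. By \eqref{dual}, $\int D\,d\hG=0$. Since $k\ge c$ on some interval, $D\ge0$ implies $\nu(I_j)\le C$. Consequently $\int_{|t-\theta|>R-1}k(t-\theta)\,d\nu\le1/2$ for a large constant $R$. Thus $\int_{|t-j|\le R}k(t-\theta)\,d\nu\ge1/2$ for $\hG$-almost every $\theta\in I_j$, and integration in $\theta$ gives the second bound. Finally, for $t\in I_j$, Lemma \ref{L1}(b) gives $P_n(I_{j+1})=\int_{I_{j+1}}\hg\,d\nu\le C\hg(t)$.
\end{proof}

The next lemma recovers $\rho$ locally from $K\rho$, up to a smooth part caused by the zeros.

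\begin{lemma}\label{L3}
There are $0<\eta\le a\gamma$ and a real function $\phi\in C_c^\infty$, with $\phi=0$ if $\tk$ has no real zero, such that for all finite signed measures $\rho$, integers $l$ and smooth functions $v$,
\begin{equation}\label{inv}
 \Bigl|\int v\,d(\rho-\phi*\rho)\Bigr|\le C\,S_l(\rho)\sum_{i=0}^\beta\bigl\|e^{\eta|\cdot-l|}v^{(i)}\bigr\|_2,
 \qquad S_l^2(\rho)=\int e^{-2\eta|t-l|}(K\rho)^2\,dt,
\end{equation}
whenever the sum is finite.
\end{lemma}

\begin{proof}
By \eqref{ell}, $\tk$ has finitely many zeros in $|\operatorname{Im}\xi|\le a$. Choose $\eta$ so that those in $|\operatorname{Im}\xi|\le2\eta$ are real. Choose $\phi$ so that $1-\widetilde\phi$ vanishes at each of them with at least the same multiplicity. These are finitely many independent linear conditions, and they are preserved on taking the real part of $\phi$.

The function $(1-\widetilde\phi(-\xi))/\tk(-\xi)$ is then analytic and $O((1+|\xi|)^\beta)$ in $|\operatorname{Im}\xi|\le\eta$. By the Paley--Wiener theorem for a strip, its product with $\widetilde v$ is the Fourier transform of a function $y$ for which $\|e^{\eta|\cdot-l|}y\|_2$ is at most $C$ times the sum in \eqref{inv}. By construction,
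\[
 \int y(t)k(t-\theta)\,dt=v(\theta)-\int v(t)\phi(t-\theta)\,dt .
\]
Integrate with respect to $\rho$ and apply the Cauchy--Schwarz inequality.
\end{proof}

Fix this $\eta$ and put
\begin{gather*}
 \Delta=G-\hG,\qquad \delta=g-\hg,\qquad b=g+\hg,\qquad d\mu=dt+d\nu,\\
 h_j=\int_{I_j}\frac{\delta^2}{b}\,d\mu,\qquad
 M_j=\max_i e^{-\eta|i-j|}G(I_i),\qquad \omega_j=M_j^\gamma n^{\gamma-1}.
\end{gather*}
Then $\mu(I_j)\le C$, $\sum_jM_j\le C$ and $M_j\le e^{\eta|j-l|}M_l$. The identities $1/\hg=2/b+\delta/(b\hg)$ and $1=2g/b-\delta/b$ show that, for $|u|\le Cb$,
\begin{equation}\label{id}
 \int u\,(d\nu-dt)=\int\frac{u\delta}{b}\,d\mu+2(P_n-P)\frac ub .
\end{equation}

Call a random function \emph{admissible on $I_j$} if it has the form
\[
 \psi(t)=1_{I_j}(t)\,\Phi\Bigl(t,\frac{KH_1(t)}{b(t)},\dots,\frac{KH_4(t)}{b(t)}\Bigr),\qquad 0\le H_i\le G+\hG,
\]
where $\Phi$ is nonrandom, bounded by $C$, and $C$-Lipschitz in its last four arguments.

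\begin{lemma}\label{L4}
There are random variables $Q_j$, each equal to $0$ or greater than $2M_j$, such that $EQ_j\le\min(M_j,2/n)\le2\omega_j$ and
\begin{gather}
 \int e^{-a|\theta-j|}\,(G+\hG)(d\theta)+P_n(I_j)+\sup_{I_j}b+h_j\le C(M_j+Q_j),\label{env}\\
 E\int_{I_j}\delta^2\,dt\le CM_j\,(Eh_j+1/n).\label{l2}
\end{gather}
For each $\psi$ admissible on $I_j$ there is a random variable $Y$ with $EY^2\le C$ such that
\begin{equation}\label{emp}
 |(P_n-P)\psi|\le Y\sqrt{\omega_j(\omega_j+P\psi^2)}+CQ_j,\qquad E|(P_n-P)\psi|\le C\sqrt{M_j/n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\widehat M_j=c\int e^{-a|t-j|}\,dP_n$, with $c\le1$ so small that $E\widehat M_j\le M_j$. Its variance is at most $M_j/n$. Put $Q_j=\widehat M_j1\{\widehat M_j>2M_j\}$. Since $Q_j\le2|\widehat M_j-E\widehat M_j|$ and $Q_j\le Q_j^2/(2M_j)$, we get $EQ_j^2\le4M_j/n$ and the bound on $EQ_j$. Inequality \eqref{env} follows from \eqref{apriori} and \eqref{norm}. It implies $\int_{I_j}\delta^2\le CM_jh_j+CQ_j^2$, which proves \eqref{l2}.

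We always have $|(P_n-P)\psi|\le C(M_j+Q_j)$. This suffices for \eqref{emp} if $nM_j\le1$, and also on the event $Q_j>0$. Let $nM_j>1$ and $Q_j=0$. Each ratio $KH_i/b$ equals $\min\{1,u^2/(g+v^2)\}$ with $u,v$ in the class of Lemma \ref{L1}(c) for $M=CM_j$. The map $(u,v)\mapsto\sqrt g\,\min\{1,u^2/(g+v^2)\}$ is $2$-Lipschitz in each variable. Hence $\psi$ lies in a nonrandom class with $\log N_{[\,]}(\varepsilon)\le C(\sqrt{M_j}/\varepsilon)^{1/\beta}$ in $L_2(P)$, all of whose members satisfy $P\psi^2\le CM_j$.

Let $Y(x)$ be the supremum of $|(P_n-P)\psi|$ over the members with $P\psi^2\le x^2\omega_j$. By \eqref{max} with $\Lambda=M_j^{1/(2\beta)}$,
\[
 (EY(x)^2)^{1/2}\le C\omega_jx^{1-1/(2\beta)},\qquad 1\le x\le C\sqrt{M_j/\omega_j}.
\]
The largest $x$ gives the second bound in \eqref{emp}. The first holds with $Y=\omega_j^{-1}\sum_i2^{1-i}Y(2^i)$, the sum being over the dyadic $x=2^i$ in this range.
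\end{proof}

We now estimate the boundary term that arises when the mixing measure is cut. Let $\chi_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-3]$ and to $1$ on $[-2,\infty)$. Put $\chi_l=\chi_0(\cdot-l)$ and
\[
 r_l(t)=\int k(t-\theta)\bigl(\chi_l(\theta)-\chi_l(t)\bigr)\Delta(d\theta),\qquad
 \Gamma_l=\Bigl|\int r_l\,(d\nu-dt)\Bigr| .
\]
Call an integer $l$ a \emph{peak} if $M_l=G(I_l)$.

\begin{lemma}\label{L5}
For every integer $l$,
\begin{equation}\label{fluxa}
 E\Gamma_l\le C\sum_je^{-\eta|j-l|}\sqrt{M_j(Eh_j+\omega_j)}.
\end{equation}
If $\tk$ has no real zero and $l$ is a peak, then
\begin{equation}\label{fluxb}
 E\Gamma_l\le C\sum_je^{-\eta|j-l|}Eh_j+Cn^{\gamma-1}.
\end{equation}
\end{lemma}

\begin{proof}
We have $|r_l|\le b$, and $\psi_j=1_{I_j}r_l/b$ is admissible with the four measures $G,\hG,\chi_lG,\chi_l\hG$. By \eqref{id},
\begin{equation}\label{block}
 \Bigl|\int_{I_j}r_l\,(d\nu-dt)\Bigr|\le\Bigl(h_j\int_{I_j}\frac{r_l^2}b\,d\mu\Bigr)^{1/2}+2|(P_n-P)\psi_j| .
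\end{equation}
Both $\int_{I_j}r_l^2b^{-1}d\mu$ and $|(P_n-P)\psi_j|$ are at most $\int_{I_j}|r_l|\,d\mu\le C\sup_{I_j}|r_l|$. The integrand defining $r_l(t)$ vanishes unless $|t-\theta|\ge|t-l|-3$. So \eqref{tails} and \eqref{env} give $E\sup_{I_j}|r_l|\le Ce^{-a|j-l|}M_j$. Together with \eqref{emp} this yields
\[
 E|(P_n-P)\psi_j|\le C\bigl(e^{-a|j-l|}M_j\bigr)^\gamma(M_j/n)^{(1-\gamma)/2}\le Ce^{-\eta|j-l|}\sqrt{M_j\omega_j}.
\]
Taking expectations in \eqref{block} and summing proves \eqref{fluxa}.

Now suppose that $\tk$ has no real zero and that $l$ is a peak. Write $S=S_l(\Delta)$. In the one-sided case $r_l=0$ on $[l-2,\infty)$, and we consider only $j\le l-3$. For all blocks considered, the mass of $G$ on $I_l$ gives
\begin{equation}\label{low}
 g(t)\ge cM_l\,k(t-l),\qquad t\in I_j\cup I_{j+1}.
\end{equation}

\emph{Blocks with $|j-l|\ge5$.} For $t\in I_j$ apply \eqref{inv}, where now $\phi=0$, to $v(\theta)=k^{(i)}(t-\theta)(\chi_l(\theta)-\chi_l(t))$, $i=0,1$. These functions are smooth, and \eqref{tails} gives
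\[
 |r_l(t)|+|r_l'(t)|\le CS\,k(t-l).
\]
By \eqref{low}, the first term on the right of \eqref{block} is at most $Ce^{-a|j-l|}(h_j+S^2/M_l)$. By Lemma \ref{L1}(b), the supremum and the variation of $\psi_j$ on $I_j$ are at most $CS/M_l$.

Let $\KS_j$ be the supremum of $|(P_n-P)(I)|$ over the intervals $I\subset I_j$. The Dvoretzky--Kiefer--Wolfowitz inequality, applied conditionally on $P_n(I_j)$, gives $E\,\KS_j^2\le CP(I_j)/n\le CM_j/n$. Integration by parts, and the bound by $C\sup_{I_j}|r_l|$, give
\[
 |(P_n-P)\psi_j|\le CS\min\Bigl\{\frac{\KS_j}{M_l},e^{-2a|j-l|}\Bigr\}
 \le Ce^{-2\eta|j-l|}\Bigl[\frac{S^2}{M_l}+M_l\Bigl(\frac{\KS_j}{M_l}\Bigr)^{2-2\gamma}\Bigr].
\]
The last term in the brackets has expectation at most $Ce^{\eta|j-l|}\omega_l$.

\emph{Blocks with $|j-l|\le4$.} For smooth $y$ supported in $I_j$ we have $\int yr_l=\int v\,d\Delta$, where $v(\theta)=\int y(t)k(t-\theta)(\chi_l(\theta)-\chi_l(t))\,dt$. The derivatives of $k$ up to the order $\beta$ are measures with exponential tails, so by Young's inequality the sum in \eqref{inv} is at most $C\|y\|_2$. Therefore $\int_{I_j}r_l^2\le CS^2$.

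Here $M_j\asymp M_l$, and the left side of \eqref{block} is at most $C(M_l+Q_j)$. If $Q_j>0$, this is at most $CQ_j$. Suppose next that $\hg(t)<c_1M_l$ at some $t\in I_j$, where $c_1$ is a small constant. Then Lemma \ref{L1}(b) and \eqref{low} give $\delta\ge cM_l$ on $[t,t+1]$, whence $M_l\le CS^2/M_l$. In the remaining case $\hg\asymp b\asymp M_l$ on $I_j$. Then $1_{I_j}r_l/\hg$ coincides with the admissible function $\psi=1_{I_j}r_l/\max(\hg,cb)$, and by \eqref{emp}
\[
 \Bigl|\int_{I_j}r_l\,(d\nu-dt)\Bigr|=\Bigl|\int\psi\delta\,dt+(P_n-P)\psi\Bigr|\le C\frac{S^2}{M_l}+C(1+Y^2)\omega_j .
\]

Finally, \eqref{l2} gives $ES^2/M_l\le C\sum_je^{-\eta|j-l|}Eh_j+C/n$. Summing over the blocks proves \eqref{fluxb}.
\end{proof}

For the lower bounds we need small oscillating perturbations. Fix a nonzero $Z\in C_c^\infty(0,1)$ with $|Z^{(\beta+1)}|\le1$. For $s>0$ and integers $i$ put $z_i(\theta)=Z^{(\beta+1)}(\theta/s-i)$ and $u_i=Kz_i$. The functions $z_i$ have disjoint supports and integral zero.

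\begin{lemma}\label{L6}
For all small $s$ and all finite sequences $(\varepsilon_i)$,
\[
 \Bigl\|\sum\varepsilon_iu_i\Bigr\|_2^2\asymp s^{2\beta+1}\sum\varepsilon_i^2,\qquad
 \Bigl\|\sum\varepsilon_iu_i\Bigr\|_\infty\le Cs^\beta\max|\varepsilon_i|,\qquad
 \int e^{a|t-is|}u_i^2\,dt\le Cs^{2\beta+1}.
\]
\end{lemma}

\begin{proof}
Moving the derivatives to the kernel gives $u_i=Js^\beta Z'(\cdot/s-i)+s^{\beta+1}\,dk_1*Z(\cdot/s-i)$. The first terms have disjoint supports and satisfy all three estimates. By Young's inequality, the second terms contribute only a relative error $O(s)$.
\end{proof}

\section{Statement and proof of the main result}\label{sec3}

Besides $\mathcal R_n$ we consider the maximal local Hellinger risk
\[
 \mathcal H_n=\sup_G\,\sup_j\,E\int_{I_j}\bigl(\sqrt{\hg}-\sqrt g\bigr)^2dt .
\]

\begin{thm}[Main result]\label{main}
Let $k$ be regular of order $\beta$.
\begin{itemize}
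\item[\textup{(i)}] We always have $\mathcal R_n\le Cn^{-2\beta/(3\beta+1)}$.
\item[\textup{(ii)}] If $\tk$ has no real zero, then $\mathcal R_n\le Cn^{-2\beta/(2\beta+1)}$.
\item[\textup{(iii)}] We always have $\mathcal R_n^*\asymp n^{-2\beta/(2\beta+1)}$.
\item[\textup{(iv)}] If $\tk$ has a real zero of multiplicity $m$, then
\[
 \liminf_{n\to\infty}\;n^{2\beta/(2\beta+1+\beta/m)}\,\mathcal R_n>0 .
\]
\end{itemize}
Statements \textup{(i)}, \textup{(ii)} and \textup{(iv)} also hold with $\mathcal H_n$ in place of $\mathcal R_n$.
\end{thm}

\begin{proof}[Proof of \textup{(i)} and \textup{(ii)}]
By \eqref{l2}, the bound $\sum M_j\le C$ and the inequality $(\sqrt{\hg}-\sqrt g)^2\le\delta^2/b$, it suffices to bound $Eh_j$ uniformly. After a translation we may take $j=0$. We use a weighted energy estimate in the manner of Caccioppoli's inequality.

Let $\mathcal C\subset\mathbb Z$ and $0<\tau\le\eta\gamma/2$. Define a continuous weight $w$ with $w(0)=1$ as follows. If $l\notin\mathcal C$, it is constant on $[l-3,l-2]$. If $l\in\mathcal C$, it is an affine function of $\chi_l$ on that interval, and it drops there by the factor $e^{-\tau}$ in the direction away from $0$. Then $w(t)\le Ce^{\tau|t-s|}w(s)$ and
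\[
 w=w(-\infty)+\sum_{l\in\mathcal C}\alpha_l\chi_l,\qquad|\alpha_l|\le C\tau w(l),\qquad\sum_{l\in\mathcal C}w(l)\le C/\tau .
\]
By Lemma \ref{L2}, $\int Dw\,d\Delta=\int Dw\,dG\ge0$. Since $K(w\Delta)=w\delta+\sum\alpha_lr_l$, the identities \eqref{dual} and \eqref{id} give
\[
 \int\frac{w\delta^2}b\,d\mu\le2\Bigl|(P_n-P)\frac{w\delta}b\Bigr|+\sum_{l\in\mathcal C}|\alpha_l|\Gamma_l .
\]
Put $\mathcal E=\sum_jw(j)Eh_j$, which is finite by \eqref{env}, and $\Omega=\sum_jw(j)\omega_j$. The function $\psi=1_{I_j}w\delta/(w(j)b)$ is admissible and has $P\psi^2\le Ch_j$. So by \eqref{emp} the first term on the right has expectation at most $C\sqrt{\Omega(\Omega+\mathcal E)}$. It follows that
\begin{equation}\label{energy}
 \mathcal E\le C\Omega+C\tau\sum_{l\in\mathcal C}w(l)\,E\Gamma_l ,
\end{equation}
with $C$ independent of $\tau$ and $\mathcal C$.

For (i) take $\mathcal C=\mathbb Z$. H\"older's inequality gives $\Omega\le C(n\tau)^{\gamma-1}$. By \eqref{fluxa} and the Cauchy--Schwarz inequality, the sum in \eqref{energy} is at most $C\sqrt{\mathcal E+\Omega}$. Hence
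\[
 Eh_0\le\mathcal E\le C(n\tau)^{\gamma-1}+C\tau^2,
\]
and $\tau\asymp n^{-\beta/(3\beta+1)}$ proves (i).

For (ii) let $\mathcal C$ be the set of peaks. By the triangle inequality, the maximum defining $M_j$ is attained at a peak. Therefore $M_j^\gamma\le\sum_{l\in\mathcal C}e^{-\eta\gamma|j-l|}$ and $\Omega\le Cn^{\gamma-1}/\tau$. Now \eqref{fluxb} and \eqref{energy} give
\[
 \mathcal E\le Cn^{\gamma-1}/\tau+C\tau\mathcal E .
\]
A sufficiently small constant $\tau$ yields $Eh_0\le Cn^{\gamma-1}$, which is (ii).
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
By Lemma \ref{L1}(a), every mixture of $k$ is a mixture of $k_0$. Part (ii), applied to the maximum likelihood estimator for $k_0$, gives the upper bound.

For the lower bound let $s\asymp n^{-\gamma}$ be small, with $1/s$ an integer. Consider the mixing densities $\frac a2e^{-a|\theta|}+c\sum_{0\le i<1/s}\varepsilon_iz_i$, $\varepsilon_i=\pm1$, with $c$ small. Their mixtures are bounded below by a multiple of $e^{-a|t|}$. By Lemma \ref{L6}, changing one sign produces a $\chi^2$ divergence of at most $Cs^{2\beta+1}\le C/n$. The squared $L_2$ distance between two mixtures is at least $cs^{2\beta+1}$ times the number of different signs. Assouad's lemma gives $\mathcal R_n^*\ge cs^{2\beta}$.
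\end{proof}

\begin{proof}[Proof of \textup{(iv)}]
Let $\xi_0>0$ be a zero of multiplicity $m$. Choose $L$ to be a multiple of $2\pi/\xi_0$ with $L\sim n^{\beta/(m(2\beta+1)+\beta)}$, and put
\[
 p=\frac1{2mL},\qquad V=L^{-2m}\asymp(L/n)^{1-\gamma}\asymp n^{-2\beta/(2\beta+1+\beta/m)}.
\]
Note that $L=o(n^{1/3})$. Suppose that $\mathcal R_n=o(V)$ or $\mathcal H_n=o(V)$ along a subsequence. We work along this subsequence and derive a contradiction.

\medskip\noindent\emph{Step 1. Two mixing distributions.}
Let $\varphi(x)=\sum_{i=0}^mc_i(x-i)_+^{m-1}$ be the density of a sum of $m$ independent uniform variables on $[0,1]$, where $x_+^0=1\{x>0\}$. Thus $0\le\varphi\le1$ and $c_0\ne0$. Call the points $0,L,\dots,mL$ \emph{knots}, and put
\[
 N(\theta)=p\,\varphi(\theta/L)\cos\xi_0\theta,\qquad
 \ell(\theta)=\sum_{i=0}^me^{-\eta|\theta-iL|},\qquad
 G^\pm=p1_{[0,mL]}+\frac{\eta\,\ell}{4(m+1)}\pm N .
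\]
The choice of $L$ gives $\int N=0$, so $G^\pm$ are probability densities. Let $g^\pm=KG^\pm$.

With $N_0(\theta)=\theta_+^{m-1}\cos\xi_0\theta$ we have
\begin{equation}\label{KN}
 KN(t)=\frac{\sqrt V}{2m}\sum_{i=0}^mc_i\,KN_0(t-iL).
\end{equation}
Since $K$ annihilates $\theta^{m-1}\cos\xi_0\theta$, the value $KN_0(t)$ can be written as an integral over either half-line. Hence $|KN_0(t)|\le Ce^{-2a|t|}$ and $|KN|\le C\sqrt V\ell$. For $0<\operatorname{Im}\xi<a$ the Fourier transform of $KN_0$ is $\tk\widetilde N_0$. The rational function $\widetilde N_0$ has a pole of order exactly $m$ at $\xi_0$, so by continuity
\begin{equation}\label{nonzero}
 \int e^{i\xi_0t}KN_0(t)\,dt\ne0 .
\end{equation}

Put $\bar g=p1_{[0,mL]}+\ell$. Then $\bar g(s)\le Ce^{\eta|s-t|}\bar g(t)$. It follows that, for either sign and large $n$, $g^\pm\asymp\bar g\asymp M_j$ on $I_j$.

Draw samples from $g^+$ and $g^-$, coupling each pair of observations maximally. Objects built from them carry the superscripts $\pm$. Let $U'$ be the union of the blocks within distance $\log^2n$ of the knots. Since $n\int_{\mathbb R\setminus U'}|KN|\to0$, the measures $P_n^+$ and $P_n^-$ agree outside $U'$ with probability tending to one. All mixtures are bounded by $\sup k$, so either of our suppositions implies
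\begin{equation}\label{hyp}
 \int_{|t-iL|\le R}(\hg^\pm-g^\pm)^2\,dt=o_P(V)\qquad\text{for each fixed $R$ and $0\le i\le m$.}
\end{equation}

\medskip\noindent\emph{Step 2. Estimates valid for either sample.}
We omit the superscript in this step. Inequality \eqref{energy} with $\mathcal C=\emptyset$ gives
\begin{equation}\label{glob}
 E\int\frac{\delta^2}{b}\,dt\le C\sum_j\omega_j\le CV .
\end{equation}
Let $U$ be the union of the blocks with $\bar g(j)\ge n^{\gamma-1}$. It contains $[0,mL]$, consists of $O(L)$ blocks, and has $P(U^c)\le Cn^{\gamma-1}=o(V)$. The events $Q_j>0$ and $P_n(I_{j+1})<P(I_{j+1})/2$ have probability at most $C/(nM_j)$. These probabilities sum over $U$ to $O(L^2/n+n^{-\gamma})$. By \eqref{norm}, \eqref{apriori} and \eqref{env}, we may therefore restrict attention to an event of probability tending to one on which, for all $I_j\subset U$,
\begin{equation}\label{good}
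 \hg\asymp\bar g\ \text{ on }I_j,\qquad\|\hg\|_{[j]}+\hG(I_j)\le C\bar g(j).
\end{equation}

Let $\psi$ be a random function that vanishes outside $U$, with $\|\psi\|_{[j]}\le C$ for all $j$ and $P\psi^2=O_P(V)$. We claim the following.
\begin{itemize}
\item[(a)] $(P_n-P)\Phi(\psi)^2=o_P(V)$ for each fixed Lipschitz function $\Phi$ with $\Phi(0)=0$.
\item[(b)] $(P_n-P)(1_{U'}\psi)=o_P(V)$.
\item[(c)] If $P\psi^2=o_P(V)$, then $(P_n-P)\psi=o_P(V)$.
\end{itemize}
For (a), divide the blocks of $U$ into intervals whose probabilities lie between $n^{-1}\log^2n$ and twice that number. By Bernstein's inequality, the ratios of their $P_n$- and $P$-measures tend to $1$ uniformly, in probability. Replace $\Phi(\psi)$ on each interval by one of its values there. Since the variation on each block is bounded, the squared error in $L_2(P+P_n)$ is $O_P(Ln^{-1}\log^2n)=o_P(V)$. This proves (a).

By (A), the restrictions of such functions to $\Lambda$ given blocks have $\log N_{[\,]}(\varepsilon)\le C\Lambda\varepsilon^{-1/\beta}$ in $L_2(P)$. For (b), use \eqref{max} with $\Lambda\asymp\log^2n$, so that $\omega=o(V)$, and with $x$ a large multiple of $\sqrt{V/\omega}$. The resulting bound is $O(\sqrt{V\omega})=o(V)$. For (c), fix $0<x<1$ and truncate $\psi$ at $\pm x^{3/2}$. By \eqref{max} with $\Lambda\asymp L$, the supremum over the truncated functions with $P\psi^2\le x^2\omega$ has expectation at most $Cx^{1/2}V+o(V)$. The remainder contributes at most $x^{-3/2}(P_n+P)\psi^2$, which is $o_P(V)$ by (a). Letting $x\to0$ proves (c).

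\medskip\noindent\emph{Step 3. The fitted densities nearly coincide between the knots.}
The argument is a likelihood version of the firm nonexpansiveness of projections onto convex sets. Put
\[
 \rho=\hG^+-\hG^-,\quad\sigma=g^++g^-,\quad\widehat\sigma=\hg^++\hg^-,\quad
 \psi=\frac{K\rho}{\widehat\sigma},\quad\psi_0=\frac{2KN}\sigma,\quad q(y)=\frac{y^2}{1+|y|}.
\]
Then $|\psi|\le1$ and $|\psi_0|\le C\sqrt V$. Lemma \ref{L2} gives $P_n^+(\hg^-/\hg^+)\le1$, while
\[
 \frac{\hg^-}{\hg^+}=\frac{1-\psi}{1+\psi}\ge1-2\psi+2q(\psi).
\]
Adding the corresponding inequality for the other sample, we obtain
\begin{equation}\label{firm}
 (P_n^++P_n^-)\,q(\psi)\le(P_n^+-P_n^-)\,\psi .
\end{equation}
We also have
\begin{equation}\label{psi}
 \widehat\sigma(\psi-\psi_0)=(K\rho-2KN)-\psi_0(\widehat\sigma-\sigma),\qquad K\rho-2KN=\delta^--\delta^+ .
\end{equation}
By \eqref{glob} and \eqref{good} this gives $\int_U\sigma(\psi-\psi_0)^2=O_P(V)$. Moreover,
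\begin{equation}\label{cross}
 \int_U\sigma|\psi_0|\,|\psi-\psi_0|=o_P(V).
\end{equation}
Indeed, within distance $R$ of the knots this follows from \eqref{hyp} and \eqref{psi}. On the remaining set $\int\sigma\psi_0^2\le Ce^{-\eta R}V$, so we apply the Cauchy--Schwarz inequality and let $R\to\infty$.

By \eqref{good}, Step 2 applies to $1_U\psi$. The set $U^c$ contributes $o_P(V)$ to \eqref{firm}. On the left of \eqref{firm} use (a) with $\Phi=\sqrt q$. On the right use the coupling, (b) and \eqref{cross}. The result is
\[
 \int_U\sigma q(\psi)\le\int_U\sigma\psi_0\psi+o_P(V)=\int_U\sigma\psi_0^2+o_P(V).
\]
Since $1/4\le q''\le2$ on $[-1,1]$,
\[
 q(\psi)\ge(1-C\sqrt V)\psi_0^2-2|\psi_0||\psi-\psi_0|+\tfrac18(\psi-\psi_0)^2 .
\]
Using \eqref{cross} again, we conclude that $\int_U\sigma(\psi-\psi_0)^2=o_P(V)$.

Let $W$ be the union of the blocks contained in $[L/8,7L/8]$. On $W$ both $\psi_0$ and $g^\pm-p$ are $O(e^{-cL})$. By \eqref{glob}, $\|\widehat\sigma-\sigma\|_1=O_P(\sqrt V)$ and $\int_{U^c}\widehat\sigma=O_P(V)$. Thus \eqref{psi} and \eqref{good} give
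\begin{equation}\label{close}
 \|K\rho-2KN\|_1=o_P(\sqrt V),\qquad\int_W(K\rho)^2\,dt=o_P(pV).
\end{equation}

\medskip\noindent\emph{Step 4. The fitted mixing distributions differ.}
Write $\rho_0=\phi*\rho$ and $\rho_1=\rho-\rho_0$. By \eqref{good}, the function $\rho_0/p$ and its derivatives up to the order $\beta$ are bounded on $[L/4,3L/4]$. For smooth $v$ supported in that interval, a partition of unity at unit scale, \eqref{inv} and the Cauchy--Schwarz inequality give
\begin{equation}\label{high}
 \Bigl|\int v\,d\rho_1\Bigr|\le CS\sum_{i=0}^\beta\|v^{(i)}\|_2,\qquad
 S^2=\sum_{|l-L/2|\le L/4+1}S_l^2(\rho)=o_P(pV).
\end{equation}
The estimate for $S$ follows from \eqref{close}, as $W^c$ contributes $O(e^{-cL})$.

Let $\Theta$ be smooth, equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$, and let $y(t)=\Theta(t/L)e^{i\xi_0t}$. By \eqref{KN}, \eqref{nonzero} and \eqref{close}, we have $|\int yK\rho|\ge cL^{-m}$ with probability tending to one. On the other hand, expand $\Theta$ by Taylor's formula in $\int k(s)y(\theta+s)\,ds$. The terms of order less than $m$ vanish, so for a constant $c'$
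\[
 \int yK\rho\,dt=c'L^{-m}\int v\,d\rho+O(L^{-m-1}),\qquad v(\theta)=\Theta^{(m)}(\theta/L)e^{i\xi_0\theta}.
\]
By \eqref{high}, $\int v\,d\rho_1=o_P(1)$. Hence $\int_{L/3}^{2L/3}|\rho_0|\ge c$ with probability tending to one. Since $|\rho_0|\le Cp$ there, we can fix $\lambda>0$ such that, with probability tending to one, one of the sets
\[
 A^\pm=\{\theta\in[L/3,2L/3]:\ \pm\rho_0(\theta)>\lambda p\}
\]
has Lebesgue measure at least $\lambda L$.

\medskip\noindent\emph{Step 5. The contradiction.}
We show that the event $|A^+|\ge\lambda L$ has probability tending to zero. Interchanging the samples gives the same for $A^-$, which contradicts Step 4. All objects below belong to the sample with the superscript $+$.

Let $\zeta$ be a random signed measure on $[L/4,3L/4]$ with $|\zeta|(I_j)\le Cp$. By \eqref{dual} and $\nu(I_j)\le C$,
\begin{equation}\label{lin}
 \int D\,d\zeta=-\int_W\frac{\delta\,K\zeta}{\hg}\,dt-(P_n-P)\frac{1_WK\zeta}{\hg}+O(e^{-cL}).
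\end{equation}
By \eqref{glob} and \eqref{good}, the first term on the right is at most $B_n\sqrt{V/p}\,\|K\zeta\|_2$ in absolute value, where $B_n=O_P(1)$ does not depend on $\zeta$. The function in the second term has bounded norms $\|\cdot\|_{[j]}$, and its squared $L_2(P)$ norm is at most $C\|K\zeta\|_2^2/p$.

Take smooth functions $\Theta_1,\Theta_2$ with values in $[0,1]$. Let $\Theta_1$ equal $0$ on $(-\infty,\lambda/4]$ and $1$ on $[\lambda/2,\infty)$. Let $\Theta_2$ be supported in $[1/4,3/4]$ and equal $1$ on $[0.3,0.7]$. Put
\[
 w(\theta)=\Theta_1(\rho_0(\theta)/p)\,\Theta_2(\theta/L).
\]
This random weight has bounded derivatives up to the order $\beta$. Applying \eqref{high} to $v(\theta)=w(\theta)\int y(t)k(t-\theta)\,dt$ for arbitrary $y\in C_c^\infty$, we get $\|K(w\rho_1)\|_2\le CS$. By \eqref{lin} and (c) it follows that $\int Dw\,d\rho_1=o_P(V)$. But Lemma \ref{L2} gives $\int Dw\,d\rho=-\int Dw\,d\hG^-\le0$, and $w\rho_0\ge\lambda pw/4$. Consequently
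\begin{equation}\label{small}
 p\int Dw\,d\theta=o_P(V).
\end{equation}

We now show that the sampling noise makes this integral larger. Fix $x,\varepsilon\in(0,1)$ and use the functions of Lemma \ref{L6} with $s=x(np)^{-\gamma}$, so that $s^{2\beta}\asymp x^{2\beta}V$. Consider the indices $i$, at most $L/s$ in number, for which $[is,(i+1)s]$ meets $[L/3,2L/3]$. Let $Y_i=(P_n-P)(1_Wu_i)$. By Lemma \ref{L6}, its standard deviation is of order $(ps^{2\beta+1}/n)^{1/2}=x^{\beta+1/2}/n$. The Berry--Esseen theorem applies with an error $O((nps)^{-1/2})=o(1)$. Thus, uniformly in $i$,
\[
 \Pr\bigl(|Y_i|\le\varepsilon x^{\beta+1/2}/n\bigr)\le C\varepsilon+o(1).
\]
By Markov's inequality, outside an event of probability $C\varepsilon+o(1)$, at most $\lambda L/(2s)$ of the $Y_i$ are this small.

Let $\mathcal I$ be the set of $i$ for which $[is,(i+1)s]$ meets $A^+$. For large $n$ we have $w=1$ on these intervals, because $\rho_0/p$ has a bounded derivative and $s\to0$. If $|A^+|\ge\lambda L$, then $\mathcal I$ has at least $\lambda L/s$ elements. Outside the exceptional event we then have
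\[
 \sum_{i\in\mathcal I}|Y_i|\ge\frac{\lambda L}{2s}\cdot\frac{\varepsilon x^{\beta+1/2}}n\ge c\,\varepsilon x^{\beta-1/2}V .
\]
Put $\zeta=-p\sum_{i\in\mathcal I}(\operatorname{sign}Y_i)z_i$. Then $|\zeta|\le pw$, and by Lemma \ref{L6}
\[
 \|K\zeta\|_2\le Cx^\beta\sqrt{pV},\qquad\|K\zeta\|_\infty\le Cps^\beta .
\]
By \eqref{glob}, the function $1_WK\zeta\,(1/\hg-1/p)$ has squared $L_2(P)$ norm $O_P(V^2)$. So by (c) we may replace $\hg$ by $p$ in the second term of \eqref{lin}, at a cost $o_P(V)$. That term becomes $\sum_{\mathcal I}|Y_i|$. Since $D\ge0$,
\[
 p\int Dw\,d\theta\ge\int D\zeta\,d\theta\ge\bigl(c\,\varepsilon x^{\beta-1/2}-CB_nx^\beta-o_P(1)\bigr)V .
\]
Comparing with \eqref{small}, we find
\[
 \limsup_n\Pr(|A^+|\ge\lambda L)\le C\varepsilon+\limsup_n\Pr\bigl(B_n\ge c\,\varepsilon x^{-1/2}\bigr).
\]
The right side tends to zero when first $x\to0$ and then $\varepsilon\to0$. This completes the proof.
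\end{proof}

We close with some implications. First, take $\kappa(x)=\beta(1-x)^{\beta-1}$ on $(0,1]$. Its scale mixtures are exactly the $\beta$-monotone densities (Williamson (1956)), and $\tk(\xi)=\prod_{j=1}^\beta j/(j+i\xi)$ has no zero. Hence the $\beta$-monotone maximum likelihood estimator satisfies
\begin{equation}\label{kmon}
 E\int_0^\infty(\widehat f(x)-f(x))^2x\,dx\le C_\beta\,n^{-2\beta/(2\beta+1)}
\end{equation}
for every $\beta$-monotone density $f$, whatever its behaviour at zero and at infinity, and this rate is minimax. Gao and Wellner (2009) obtained the same exponent, in the squared Hellinger distance, for bounded densities with bounded support. Likewise, maximum likelihood attains the minimax integrated square risk $n^{-4/5}$ over all Laplace location mixtures.

Second, replace the uniform kernel of the Grenander estimator by the positive polynomial $\kappa(x)=\frac34(5-16x+13x^2)$ on $(0,1]$. Then $\beta=1$ and
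\[
 \tk(\xi)=\frac{3(4-\xi^2)}{2(1+i\xi)(2+i\xi)(3+i\xi)},\qquad\text{so that}\quad
 \mathcal R_n\asymp n^{-1/2},\quad\mathcal R_n^*\asymp n^{-2/3}.
\]
The same rates hold for the kernels $\alpha x^{\alpha-1}\kappa(x^\alpha)$, which are nonincreasing for small $\alpha>0$. Their mixtures form a convex submodel of the nonincreasing densities. By \eqref{kmon}, the Grenander estimator, which ignores the submodel, has a maximal risk there of smaller order than the maximum likelihood estimator of the submodel itself.

Third, the failure occurs for symmetric log-concave location kernels. The density
\[
 k(t)=\tfrac16\bigl(1+|t|+\tfrac12t^2\bigr)e^{-|t|},\qquad\tk(\xi)=\frac{3-\xi^2}{3(1+\xi^2)^3},
\]
is such a kernel, and it is regular of order $4$. Here $\mathcal R_n\asymp n^{-8/13}$, whereas $\mathcal R_n^*\asymp n^{-8/9}$. As the proof of (iii) shows, the optimal rate can always be restored by maximizing the likelihood over the larger model generated by the kernel $k_0$ of Lemma \ref{L1}.

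When $\tk$ has real zeros but none is simple, the theorem shows that maximum likelihood loses a power of $n$, but the bounds (i) and (iv) do not match. We do not know the exact exponent in that case.

\begin{thebibliography}{99}

\bibitem{B89} \textsc{Birg\'e, L.} (1989). The Grenander estimator: a nonasymptotic approach. \textit{Ann. Statist.} \textbf{17} 1532--1549.

\bibitem{BM93} \textsc{Birg\'e, L.} and \textsc{Massart, P.} (1993). Rates of convergence for minimum contrast estimators. \textit{Probab. Theory Related Fields} \textbf{97} 113--150.

\bibitem{BS67} \textsc{Birman, M. \v S.} and \textsc{Solomjak, M. Z.} (1967). Piecewise polynomial approximations of functions of classes $W_p^\alpha$. \textit{Mat. Sb.} \textbf{73} 331--355.

\bibitem{GW09} \textsc{Gao, F.} and \textsc{Wellner, J. A.} (2009). On the rate of convergence of the maximum likelihood estimator of a $k$-monotone density. \textit{Sci. China Ser. A} \textbf{52} 1525--1538.

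\bibitem{G56} \textsc{Grenander, U.} (1956). On the theory of mortality measurement. II. \textit{Skand. Aktuarietidskr.} \textbf{39} 125--153.

\bibitem{HM07} \textsc{Hall, P.} and \textsc{Meister, A.} (2007). A ridge-parameter approach to deconvolution. \textit{Ann. Statist.} \textbf{35} 1535--1558.

\bibitem{HMQ26} \textsc{Han, Y., Mart\'inez Le\'on, U.} and \textsc{Qian, J.} (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

\bibitem{KW56} \textsc{Kiefer, J.} and \textsc{Wolfowitz, J.} (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \textit{Ann. Math. Statist.} \textbf{27} 887--906.

\bibitem{L83} \textsc{Lindsay, B. G.} (1983). The geometry of mixture likelihoods: a general theory. \textit{Ann. Statist.} \textbf{11} 86--94.

\bibitem{Sc18} \textsc{Scricciolo, C.} (2018). Bayes and maximum likelihood for $L^1$-Wasserstein deconvolution of Laplace mixtures. \textit{Stat. Methods Appl.} \textbf{27} 333--362.

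\bibitem{Sh18} \textsc{Shashiashvili, M.} (2018). Estimation of the weighted integrated square error of the Grenander estimator by the Kolmogorov--Smirnov statistic. arXiv preprint, October 2018.

\bibitem{vdG96} \textsc{van de Geer, S.} (1996). Rates of convergence for the maximum likelihood estimator in mixture models. \textit{J. Nonparametr. Statist.} \textbf{6} 293--310.

\bibitem{VW96} \textsc{van der Vaart, A. W.} and \textsc{Wellner, J. A.} (1996). \textit{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem{W56} \textsc{Williamson, R. E.} (1956). Multiply monotone functions and their Laplace transforms. \textit{Duke Math. J.} \textbf{23} 189--207.

\end{thebibliography}
\end{document}
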